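\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{hyp}{A}
\newtheorem{theorem}{Theorem}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\eqd}{\overset{d}{=}}

\title{\bf Copula Central Symmetry under Portfolio Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Copula central symmetry is used to separate asymmetric dependence from marginal skewness, but it is tested on portfolios, which are sums of skewed stocks. I ask when the property survives the grouping of assets into disjoint long-only portfolios. For at least four assets, under a positivity condition on the density and a non-degeneracy condition on the dependence, it survives if and only if the whole return distribution is centrally symmetric. One skewed asset is enough for some merger of two assets to break the symmetry at first order in the merged weight. For Gaussian copulas, independence is the only exception. The induced asymmetry can look like financial contagion. In a Black--Scholes market with equal factor loadings, every long-only portfolio of two or more stocks falls with the market factor more often than it rises with it, at every quantile level. Finally, every copula is the copula of two-stock portfolios in a market whose own copula is centrally symmetric.
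\end{abstract}

\section{Introduction}\label{sec:intro}

Much of the evidence that equity returns are more dependent in downturns than in upturns comes from portfolios. \citet{longin2001} study national indices, and \citet{ang2002} and \citet{hong2007} study stocks sorted by their characteristics. The individual stocks inside these portfolios are skewed, typically to the right \citep{albuquerque2012}. A supervisor or a risk manager who reads the evidence as contagion therefore needs to know whether it could have been produced by adding up skewed stocks whose dependence is symmetric.

Copulas appear to remove this concern. \citet{nelsen1993} showed that bivariate central symmetry is the conjunction of marginal symmetry and copula central symmetry. The second property can be tested from ranks alone \citep{genest2014,beare2020,billio2021}. \citet{frattarolo2025} extends the decomposition to any dimension and the test to time series. He applies the test to vectors of disjoint US equity portfolios, and finds that the outcome changes with the granularity of the industry classification.

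A rank test is unaffected by the marginals of the series being tested. It can still be affected by the marginals of their constituents. This suggests the question of the present paper: \emph{which return distributions have a centrally symmetric copula however the assets are grouped into portfolios?} Centrally symmetric distributions do, and so do independent assets with arbitrary marginals. I show that, once degenerate forms of dependence are excluded, only the centrally symmetric distributions remain. Imposed on all groupings, the copula hypothesis forces the marginal symmetry that it was designed to ignore. I then determine the sign of the induced asymmetry in a lognormal factor model, and show that a symmetric stock copula puts no bound on its size.

The closest earlier work is of three kinds. First, copulas of sums are known to depend on the marginals of the summands. \citet{cherubini2011} give a formula for the copula of $(X_1,X_1+X_2)$, and \citet[Example 3.7]{benth2020} exhibit two vectors whose copulas agree in one basis and differ in another. These results concern overlapping sums and do not say when a property of the copula is preserved. Second, the Cram\'er--Wold device reduces multivariate symmetries to the laws of linear combinations \citep[see][]{fraiman2021}. Those laws are exactly the information that the copula of the portfolios discards. Third, the right tail of a lognormal sum is governed by its most volatile term \citep{asmussen2008} and the left tail by a minimum-variance combination \citep{gulisashvili2016}. This suggests the sign found below, but only far in the tails. The inequality proved here holds at every level. To my knowledge, neither the characterization nor the inequality has appeared before.

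Section \ref{sec:agg} states the characterization and explains its mechanism. Section \ref{sec:sign} studies the sign and the size of the induced asymmetry. Section \ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Central Symmetry and Aggregation}\label{sec:agg}

Let $\bR=(R_1,\ldots,R_N)'$ be a vector of returns with continuous marginal distribution functions $F_i$ and quantile functions $Q_i$, and put $U_i=F_i(R_i)$. The subscripts $-j$ and $-ij$ delete the corresponding components, and $\Phi$ is the standard normal distribution function. The copula $C$ is the distribution function of $\bU$. The survival copula $\bar C$ is that of $\mathbf 1_N-\bU$, so it is the copula of $-\bR$.

\begin{defi}[Symmetries]
The vector $\bR$ is centrally symmetric if $\bR-\mathbf c\eqd\mathbf c-\bR$ for some $\mathbf c$. It is copula centrally symmetric if $C=\bar C$. Asset $i$ is skewed if the law of $R_i$ is not symmetric about any point.
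\end{defi}

By Theorem 1 of \citet{frattarolo2025}, $\bR$ is centrally symmetric if and only if it is copula centrally symmetric and no asset is skewed. The property studied here lies between the two symmetries.

\begin{defi}[Portfolio Copula Symmetry]
The vector $\bR$ is portfolio copula symmetric if, for all disjoint non-empty sets $\mathcal G_1,\ldots,\mathcal G_K\subseteq\{1,\ldots,N\}$ and all weights $w_i>0$, the vector
\[
\Big(\sum_{i\in\mathcal G_1}w_iR_i,\ \ldots,\ \sum_{i\in\mathcal G_K}w_iR_i\Big)
\]
is copula centrally symmetric.
\end{defi}

Rescaling a portfolio does not change the copula, so the weights need not be normalized. The simplest aggregation merges asset $j$ into asset $i$ and leaves the others alone. I write $C^{ij}_w$ for the copula of $(R_i+wR_j,\bR_{-ij})$ and measure its asymmetry by
\[
\delta_{ij}(w)=\sup_{\bu\in[0,1]^{N-1}}\big|C^{ij}_w(\bu)-\bar C^{ij}_w(\bu)\big|.
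\]
Let $m_j=\E[R_j\mid\bR_{-j}]$ be the regression of asset $j$ on the others. I use two assumptions.

\begin{hyp}\label{dens}
Each $R_i$ has a finite mean. There are open intervals $I_1,\ldots,I_N$, possibly unbounded, such that $\bR$ has a density that is positive almost everywhere on $I_1\times\cdots\times I_N$ and zero outside.
\end{hyp}

\begin{hyp}\label{dep}
For every $i$ there is $j\neq i$ such that the conditional law of $m_j$ given $R_i$ almost surely has no atoms.
\end{hyp}

No smoothness is required. Assumption \textbf{A}\ref{dep} says that, after any one return is revealed, the remaining assets still help to predict each other. The following is the main result.

\begin{theorem}\label{main}
Let $N\geq4$ and let \textbf{A}\ref{dens} and \textbf{A}\ref{dep} hold. The following are equivalent:
\begin{itemize}
\item[i)] $\bR$ is centrally symmetric;
\item[ii)] $\bR$ is portfolio copula symmetric;
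\item[iii)] $\bR$ is copula centrally symmetric and $\liminf_{w\downarrow0}\delta_{ij}(w)/w=0$ for all $i\neq j$.
\end{itemize}
In particular, if $\bR$ is copula centrally symmetric and at least one asset is skewed, there are $i\neq j$ and $c,w_0>0$ such that
\begin{equation}\label{linear}
\delta_{ij}(w)\geq cw\qquad\text{for all }0<w<w_0.
\end{equation}
\end{theorem}

In the usual models, \textbf{A}\ref{dep} can be checked on the copula alone.

\begin{prop}\label{suff}
Let $N\geq4$ and let \textbf{A}\ref{dens} hold. Then \textbf{A}\ref{dep} holds if for every $i$ there are distinct $j,l\neq i$ satisfying one of the following:
\begin{itemize}
\item[i)] the conditional law of $U_j$ given $\bU_{-j}$ is strictly stochastically monotone in $U_l$;
\item[ii)] the copula is elliptical and its inverse correlation matrix $\Omega$ has $\Omega_{jl}\neq0$.
\end{itemize}
\end{prop}

For example, a Student $t$ copula is covered as soon as $\Omega_{12}$ and $\Omega_{34}$ are non-zero. If several assets are skewed and have analytic densities, as in the lognormal, skew-normal and generalized hyperbolic families, then \textbf{A}\ref{dep} can be replaced by a single non-zero correlation.

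\begin{theorem}\label{three}
Let $N\geq4$, let \textbf{A}\ref{dens} hold, and let $\bR$ be copula centrally symmetric. Suppose that at least three assets are skewed and have a positive real-analytic marginal density on their interval. If some $m_j$ is not almost surely constant, then \eqref{linear} holds for some pair of assets. This is the case if two square-integrable assets are correlated.
\end{theorem}

For Gaussian copulas the classification is complete, and three assets suffice.

\begin{prop}\label{gauss}
Let $N\geq3$, let \textbf{A}\ref{dens} hold, and let the copula of $\bR$ be Gaussian. Then ii) and iii) of Theorem \ref{main} are equivalent. They hold if and only if $\bR$ is centrally symmetric or has independent components.
\end{prop}

Neither assumption of Theorem \ref{main} can be dropped. Independent skewed assets show this for \textbf{A}\ref{dep}. For the positivity in \textbf{A}\ref{dens}, let $\mathbf S$ have uniform marginals on $(0,1)$ and a Gaussian copula with all correlations equal to $1/2$. Set $\bR=-\mathbf S$ or $\bR=2\mathbf S$ according to an independent fair coin. Then $\bR$ is bounded, has a density, and all its assets are skewed. It satisfies \textbf{A}\ref{dep}, because $\mathbf S$ does and any one return reveals the coin. Now consider the decreasing map equal to $-2x$ for $x\leq0$ and to $-x/2$ for $x>0$. Applied componentwise to any vector of long-only portfolios, it exchanges the two regimes and preserves the law. Hence $\bR$ is portfolio copula symmetric.

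\subsection{The First-Order Effect of a Merger}

Two lemmas explain how the marginals become visible in the copula. Under \textbf{A}\ref{dens}, let $f_i$ be the density of $R_i$ and define, for almost every $u\in(0,1)$,
\[
\lambda_i(u)=f_i(Q_i(u)),\qquad \kappa_i(u)=\frac{\lambda_i(u)}{\lambda_i(1-u)}.
\]
Since $f_i>0$ almost everywhere on $I_i$, a change of variables gives $Q_i(u')-Q_i(u)=\int_u^{u'}dt/\lambda_i(t)$. So $Q_i(u)+Q_i(1-u)$ is constant exactly when $\kappa_i=1$ almost everywhere. As $\kappa_i(u)\kappa_i(1-u)=1$, no other constant value is possible, and
\begin{equation}\label{skew}
\text{asset $i$ is not skewed}\iff\kappa_i\text{ is a.e.\ constant}\iff\kappa_i=1\text{ a.e.}
\end{equation}
Put $\tilde R_i=-Q_i(1-U_i)$ and $\tilde m_j=\E[\tilde R_j\mid\bR_{-j}]$. I regard $m_j$ and $\tilde m_j$ as functions of $\bU_{-j}$.

\begin{lemma}\label{first}
Let $N\geq3$, let \textbf{A}\ref{dens} hold, and let $\bR$ be copula centrally symmetric. Fix $i\neq j$ and $\bv\in[0,1]^{N-2}$. As $w\downarrow0$,
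\begin{multline}\label{deriv}
\frac{C^{ij}_w(u,\bv)-\bar C^{ij}_w(u,\bv)}{w}\\
\longrightarrow\ \lambda_i(1-u)\,\Cov\big(\I(\bU_{-ij}\leq\bv),\,\tilde R_j-\kappa_i(u)R_j\ \big|\ U_i=u\big)
\end{multline}
in Lebesgue measure as functions of $u$. If $\liminf_{w\downarrow0}\delta_{ij}(w)/w=0$, there is a measurable function $\gamma_{ij}$ such that
\begin{equation}\label{line}
\tilde m_j(\bu_{-j})-\kappa_i(u_i)\,m_j(\bu_{-j})=\gamma_{ij}(u_i)\qquad\text{for a.e. }\bu_{-j}\in(0,1)^{N-1}.
\end{equation}
\end{lemma}

One equation of the form \eqref{line} says little. However, asset $j$ can be merged into any other asset, and $m_j$ and $\tilde m_j$ do not depend on that choice. The points $(\kappa_i(u_i),\gamma_{ij}(u_i))$, $i\neq j$, must therefore lie on a common line of slope $-m_j$, although each of them moves with its own variable. With $N\geq4$ there are at least three such points, and this is very restrictive.

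\begin{lemma}\label{collinear}
Let $N\geq4$ and let \textbf{A}\ref{dens} hold. Fix $j$ and suppose that \eqref{line} holds for every $i\neq j$.
\begin{itemize}
\item[i)] If two distinct assets $i,l\neq j$ are skewed, then $m_j$ is a.e.\ equal to one constant on the set $\{\kappa_i(u_i)\neq\kappa_l(u_l)\}$.
\item[ii)] If $i$ is the only skewed asset among those different from $j$, then $m_j$ is a.e.\ equal to a function of $u_i$ on the set $\{\kappa_i(u_i)\neq1\}$.
\end{itemize}
In each case the set has positive measure.
\end{lemma}

\section{Sign and Size of the Induced Asymmetry}\label{sec:sign}

Section \ref{sec:agg} shows that aggregation creates asymmetry, but not in which direction. In this section I find the direction in a factor model, for arbitrary positive weights.

\begin{hyp}\label{bs}
There are $N\geq2$ stocks with $1+R_n=\exp(\Theta+\varepsilon_n)$. The factor $\Theta$ has an even, positive, log-concave density on $\mathbb R$. The vector $\boldsymbol\varepsilon$ is independent of $\Theta$ and Gaussian, with any mean and any non-singular covariance matrix.
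\end{hyp}

A Gaussian $\Theta$ gives a Black--Scholes market with equal loadings on the factor. The vector formed by $\Theta$ and the log-returns is centrally symmetric. So the stocks have no dependence asymmetry, either among themselves or with the factor. For weights $w_n>0$ with sum one, the log-return of the portfolio is
\[
Y=\Theta+L,\qquad L=\log\sum_{n=1}^Nw_ne^{\varepsilon_n}.
\]
Let $Y^*=\Theta+L^*$, where $L^*$ is a copy of $L$ independent of $(\Theta,L)$. It represents a second portfolio with the same composition, built from different stocks.

\begin{theorem}\label{contagion}
Let \textbf{A}\ref{bs} hold and let $0<u<1/2$.
\begin{itemize}
\item[i)] The copula of $(Y,\Theta)$ satisfies $C(u,v)>\bar C(u,v)$ for all $v\in[u,1)$.
\item[ii)] The copula of $(Y,Y^*)$ satisfies $C(u,u)>\bar C(u,u)$.
\end{itemize}
\end{theorem}

Here $C(u,u)$ is the probability that both variables are among their worst $100u\%$ of outcomes, and $\bar C(u,u)$ is the probability that both are among their best $100u\%$. Joint losses are thus strictly more likely than joint gains at every level. This is the pattern usually attributed to contagion. Informally, one lucky stock can produce a very good portfolio return without help from the factor, whereas a very bad return requires all the stocks to fall together.

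In general, a symmetric stock copula puts no restriction at all on the copula of the portfolios.

\begin{prop}\label{universal}
For every $K$-dimensional copula $C$ there is a copula centrally symmetric vector of $2K$ stocks, each with a standard lognormal gross return, such that $K$ disjoint equally weighted pairs of these stocks have copula $C$.
\end{prop}

These effects are visible to the test of \citet{frattarolo2025}. Its statistic is $S_T=\int(C_T-\bar C_T)^2dC_T$, where $C_T$ is the empirical copula of $T$ observations. For stationary ergodic data, $C_T$ and $\bar C_T$ converge uniformly, so $S_T\to\int(C-\bar C)^2dC$ almost surely. Under \textbf{A}\ref{dens} the copula $C^{ij}_w$ has full support, and the limit is positive whenever $\delta_{ij}(w)>0$. For the mergers in \eqref{linear}, $TS_T$ therefore diverges, although the null hypothesis is true for the underlying assets.

\section{Conclusion}\label{sec:concl}

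For dependent assets satisfying \textbf{A}\ref{dens} and \textbf{A}\ref{dep}, copula central symmetry at all levels of aggregation is the same hypothesis as central symmetry. A rejection on portfolio data is a valid statement about those portfolios. It does not establish asymmetric dependence among their constituents, even when it has the sign of contagion. The theorems do not say how much of the asymmetry in daily equity data is due to aggregation, which would require a comparison with stock-level data.

Three questions remain open. I do not know whether Theorem \ref{main} holds for three assets outside the Gaussian case. I do not know whether, under \textbf{A}\ref{dens} alone and for $N\geq 3$, independence is the only alternative to central symmetry. The first-order method cannot decide this, since \eqref{deriv} vanishes when all the regressions $m_j$ are constant. Finally, I have proved part ii) of Theorem \ref{contagion} only for portfolios with the same composition.

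\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{first}}
\begin{proof}
Steps 1 and 2 are a variant of the sensitivity formula for portfolio quantiles of \citet{gourieroux2000}, proved here without smoothness assumptions. Let $A$ have a density $f$ that is positive almost everywhere on an open interval and zero outside it. Let $B$ be integrable and let $H$ be a random variable with values in $[0,1]$.

\emph{Step 1.} For an integrable $V$ define
\[
J_w^{H,V}(t)=w^{-1}\E\big[H\{\I(A\leq t+wV)-\I(A\leq t)\}\big].
\]
I claim that, as $w\downarrow0$,
\begin{equation}\label{L1}
J_w^{H,V}(t)\longrightarrow f(t)\,\E[HV\mid A=t]\qquad\text{in }L^1(dt).
\end{equation}
Suppose first that $V$ takes finitely many values $v_r$, and let $g_r(t)=f(t)\E[H\,\I(V=v_r)\mid A=t]$. Then $J_w^{H,V}(t)=\sum_rw^{-1}\int_t^{t+wv_r}g_r$. This tends to $\sum_rv_rg_r$ by continuity of translations in $L^1$. By Fubini's theorem, replacing $V$ by $V'$ changes each side of \eqref{L1} by at most $\E|V-V'|$ in $L^1$, uniformly in $w$. The claim follows by approximation.

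\emph{Step 2.} Let $G_w$ be the distribution function of $A+wB$, and let $\Gamma_w(u)=\E[H\,\I(G_w(A+wB)\leq u)]$. I claim that, with $t=G_0^{-1}(u)$,
\begin{equation}\label{sens}
w^{-1}\{\Gamma_w(u)-\Gamma_0(u)\}\longrightarrow-f(t)\,\Cov(H,B\mid A=t)
\end{equation}
in Lebesgue measure in $u$.

Every sequence $w\downarrow0$ has a subsequence along which \eqref{L1} holds almost everywhere, simultaneously for the pairs $(H,c-B)$ and $(1,c-B)$ with $c$ rational. Fix a point $t$ of convergence with $f(t)>0$, and rationals $c_-<\E[B\mid A=t]<c_+$. Since
\[
J_w^{1,c-B}(t)=w^{-1}\{G_w(t+wc)-G_0(t)\},
\]
far enough along the subsequence we have $G_w(t+wc_-)<G_0(t)<G_w(t+wc_+)$. Therefore
\[
\{A+wB\leq t+wc_-\}\subseteq\{G_w(A+wB)\leq G_0(t)\}\subseteq\{A+wB\leq t+wc_+\}.
\]
As $H\geq0$, the left side of \eqref{sens} lies between $J_w^{H,c_--B}(t)$ and $J_w^{H,c_+-B}(t)$. These converge to $f(t)\E[H(c_\pm-B)\mid A=t]$. Letting $c_\pm\to\E[B\mid A=t]$ proves \eqref{sens} along the subsequence for almost every $u$. Since the original sequence was arbitrary, \eqref{sens} holds in measure.

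\emph{Step 3.} Copula central symmetry gives $\tilde\bR\eqd-\bR$. Hence $\bar C^{ij}_w$ is the copula of $(\tilde R_i+w\tilde R_j,\tilde\bR_{-ij})$. The probability integral transform of $\tilde\bR$ is again $\bU$, and the density of $\tilde R_i$ at its $u$-quantile is $\lambda_i(1-u)$. Take $H=\I(\bU_{-ij}\leq\bv)$, and apply \eqref{sens} to $(A,B)=(R_i,R_j)$ and to $(A,B)=(\tilde R_i,\tilde R_j)$. The function $\Gamma_w(u)$ equals $C_w^{ij}(u,\bv)$ in the first case and $\bar C_w^{ij}(u,\bv)$ in the second, and $\Gamma_0$ is the same in both. Subtraction gives \eqref{deriv}.

If $\delta_{ij}(w)/w\to0$ along a sequence, then for almost every $u$ the covariance in \eqref{deriv} vanishes for all rational $\bv$. Put
\[
\gamma_{ij}(u)=\E[\tilde R_j\mid U_i=u]-\kappa_i(u)\E[R_j\mid U_i=u].
\]
Under the conditional law of $\bU_{-ij}$ given $U_i=u$, the function $\tilde m_j-\kappa_i(u)m_j-\gamma_{ij}(u)$ is integrable and has integral zero over every lower orthant with a rational corner. It therefore vanishes almost surely. By \textbf{A}\ref{dens}, the law of $\bU_{-j}$ is equivalent to Lebesgue measure on the cube, and \eqref{line} follows.
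\end{proof}

\subsection{Proof of Lemma \ref{collinear}}
\begin{proof}
Give $(0,1)^{N-1}$ the Lebesgue measure. The points $Z_s=(\kappa_s(u_s),\gamma_{sj}(u_s))$, $s\neq j$, are then independent random points of the plane. By \eqref{line} they are almost surely collinear. Let $\mathcal S_s$ be the support of the law of $Z_s$.

i) Choose $k\notin\{i,j,l\}$. Collinear triples form a closed set, and the support of a product measure is the product of the supports. So every triple in $\mathcal S_i\times\mathcal S_l\times\mathcal S_k$ is collinear. By \eqref{skew}, $\mathcal S_i$ and $\mathcal S_l$ each contain at least two points. Choose $z\in\mathcal S_k$, $z_i\in\mathcal S_i\setminus\{z\}$ and $z_l\in\mathcal S_l\setminus\{z\}$, and let $\ell$ be the line through $z$ and $z_i$. Then $\mathcal S_l\subseteq\ell$. Thus $\ell$ is also the line through $z$ and $z_l$, which gives $\mathcal S_i\subseteq\ell$.

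The line $\ell$ is not vertical, because $\kappa_i$ is not constant. Call its slope $-\mu$. Subtracting the equations \eqref{line} for $i$ and $l$ gives, almost everywhere on $\{\kappa_i(u_i)\neq\kappa_l(u_l)\}$,
\[
m_j=-\frac{\gamma_{ij}(u_i)-\gamma_{lj}(u_l)}{\kappa_i(u_i)-\kappa_l(u_l)}=\mu .
\]
This set has positive measure, since independent variables that are almost surely equal are constant.

ii) Choose distinct $k,l\notin\{i,j\}$. By \eqref{skew}, $\kappa_k=\kappa_l=1$, so $\gamma_{kj}(u_k)=\tilde m_j-m_j=\gamma_{lj}(u_l)$. By independence, $\tilde m_j-m_j$ is a constant $\gamma$. Equation \eqref{line} for $i$ becomes
\[
\{1-\kappa_i(u_i)\}\,m_j=\gamma_{ij}(u_i)-\gamma .
\]
This expresses $m_j$ as a function of $u_i$ on $\{\kappa_i(u_i)\neq1\}$, which has positive measure by \eqref{skew}.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
A linear image of a centrally symmetric vector is centrally symmetric, so i) implies ii). Taking singletons and single mergers shows that ii) implies iii).

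Assume iii). By Lemma \ref{first}, \eqref{line} holds for all $i\neq j$. Suppose that asset $i$ is skewed, and take the index $j$ provided by \textbf{A}\ref{dep}. One of the two cases of Lemma \ref{collinear} applies. Since the law of $\bU_{-j}$ is equivalent to Lebesgue measure, in either case there is a measurable function $h$, constant in the first case, with $\Pb(m_j=h(U_i))>0$. But \textbf{A}\ref{dep} gives $\Pb(m_j=h(U_i)\mid U_i)=0$ almost surely, a contradiction.

So no asset is skewed, and $Q_i(1-u)=2c_i-Q_i(u)$ for some constants $c_i$. Together with $\bU\eqd\mathbf 1_N-\bU$, this gives $\bR\eqd2\mathbf c-\bR$, which is i). Finally, \eqref{linear} restates that the lower limit in iii) is positive for some pair.
\end{proof}

\subsection{Proof of Proposition \ref{suff}}
\begin{proof}
A mixture of atomless laws is atomless. It is therefore enough to show that $m_j$ is conditionally atomless given some $\sigma$-field containing $\sigma(R_i)$.

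i) Condition on $\bU_{-jl}$. Then $U_l$ has a density, and $m_j$ is a strictly monotone function of it, because $Q_j$ is strictly increasing.

ii) Write each $R_s$ as a strictly increasing function of $\xi_s$, where $\bxi$ has a density of the form $g(\mathbf x'\Omega\mathbf x)$. Completing the square,
\begin{equation}\label{eta}
\bxi'\Omega\bxi=\Omega_{jj}(\xi_j-\eta)^2+\rho^2,\qquad\eta=-\sum_{s\neq j}\frac{\Omega_{js}}{\Omega_{jj}}\,\xi_s,
\end{equation}
where $\rho$ is the Mahalanobis norm of the elliptical vector $\bxi_{-j}$. The conditional law of $\xi_j-\eta$ given $\bxi_{-j}$ depends only on $\rho$. Hence $m_j$ is a function of $(\eta,\rho)$ that is strictly increasing in $\eta$.

Condition on $(\xi_i,\rho)$. Then $\bxi_{-ij}$ is a non-singular affine image of a uniform vector on the unit sphere of $\mathbb R^{N-2}$. Since $\Omega_{jl}\neq0$, the variable $\eta$ is a non-constant affine function of that vector. As $N-2\geq2$, the conditional law of $\eta$ is atomless, and so is that of $m_j$.
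\end{proof}

\subsection{Proof of Theorem \ref{three}}
\begin{proof}
Choose $j$ with $m_j$ non-constant, and two skewed assets $i,l\neq j$ with positive analytic densities. If \eqref{linear} fails for every pair, Lemmas \ref{first} and \ref{collinear} show that $m_j$ is constant on $\{\kappa_i(u_i)\neq\kappa_l(u_l)\}$. The function $Q_i$ is analytic, so $\kappa_i$ is analytic on $(0,1)$, and it is not constant by \eqref{skew}. Its level sets are therefore countable, and $\{\kappa_i(u_i)=\kappa_l(u_l)\}$ is a null set. Thus $m_j$ is almost surely constant, a contradiction. For the last sentence of the theorem, note that $\Cov(R_j,R_s)=\Cov(m_j,R_s)$ for $s\neq j$.
\end{proof}

\subsection{Proof of Proposition \ref{gauss}}
\begin{proof}
Disjoint portfolios of independent assets are independent, and the independence copula is centrally symmetric. So each of the two alternatives implies ii), which implies iii).

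Assume iii), and suppose that the assets are not independent. Let $\xi_s=\Phi^{-1}(U_s)$ and let $\Omega$ be the inverse correlation matrix of $\bxi$. Choose $j\neq l$ with $\Omega_{jl}\neq0$, and take any $i\notin\{j,l\}$. Given $\bxi_{-j}$, the variable $\xi_j$ is normal with variance $1/\Omega_{jj}$ and with the mean $\eta$ of \eqref{eta}. Given $\xi_i$, the variable $\eta$ is normal and non-degenerate. By \eqref{line}, for almost every $u_i$ the continuous function
\[
\psi(x)=-Q_j(1-\Phi(x))-\kappa_i(u_i)\,Q_j(\Phi(x))-\gamma_{ij}(u_i)
\]
is integrable with mean zero under the normal law with mean $t$ and variance $1/\Omega_{jj}$, for almost every $t\in\mathbb R$. Uniqueness of the two-sided Laplace transform gives $\psi=0$. Differentiating yields $\kappa_j(u_j)=\kappa_i(u_i)$ for almost every $(u_i,u_j)$. Both functions are therefore constant, and by \eqref{skew} neither $i$ nor $j$ is skewed. The index $i\notin\{j,l\}$ was arbitrary, and $j$ and $l$ can be exchanged. So no asset is skewed, and $\bR$ is centrally symmetric.
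\end{proof}

\subsection{Proof of Theorem \ref{contagion}}
\begin{proof}
I use the inequality of \citet{ehrhard1983}. It states that, for a non-degenerate Gaussian measure $\nu$, convex sets $K_0,K_1$ of positive measure, and $0<t<1$,
\[
\Phi^{-1}\big(\nu((1-t)K_0+tK_1)\big)\geq(1-t)\Phi^{-1}(\nu(K_0))+t\,\Phi^{-1}(\nu(K_1)).
\]
The function $D$ below is a classical description of skewness \citep{vanzwet1979}, and \eqref{cut} is the usual single-crossing argument \citep{karlin1963}.

\emph{Step 1: the shape of $L$.} Let $F$ be the distribution function of $L$. Then $0<F<1$ on $\mathbb R$. Since $L$ is a convex function of $\boldsymbol\varepsilon$, Ehrhard's inequality applied to its sublevel sets shows that $h=\Phi^{-1}\circ F$ is concave.

The function $h$ is not affine. Otherwise $L$ would be normal, with some standard deviation $\sigma$. The bound $L\geq\varepsilon_n+\log w_n$, applied to right tails, would give $\sigma\geq\max_n\mathrm{sd}(\varepsilon_n)$. Jensen's bound $L\geq\sum_nw_n\varepsilon_n$, applied to left tails, would give $\sigma\leq\mathrm{sd}(\sum_nw_n\varepsilon_n)$. These are incompatible, because a non-singular covariance matrix implies $\mathrm{sd}(\sum_nw_n\varepsilon_n)<\sum_nw_n\,\mathrm{sd}(\varepsilon_n)$.

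\emph{Step 2: a single crossing.} Let $b-a$ and $b+a$, with $a>0$, be the quantiles of $Y$ at levels $u$ and $1-u$. Define
\begin{align*}
p(\theta)&=\Pb(Y\leq b-a\mid\Theta=\theta)=F(b-a-\theta),\\
\bar p(\theta)&=\Pb(Y>b+a\mid\Theta=-\theta)=1-F(b+a+\theta).
\end{align*}
As $\Theta$ is symmetric, $\E\,p(\Theta)=\E\,\bar p(\Theta)=u$. In the variable $y=\theta+a$,
\begin{align*}
p-\bar p&=D(y):=F(b-y)+F(b+y)-1,\\
1-p-\bar p&=M(y):=F(b+y)-F(b-y).
\end{align*}
The function $D$ is even, and $M$ is odd and non-decreasing. Let $\varphi$ be the density of $\Theta$, and for $y\geq0$ put
\[
W(y)=\varphi(y-a)+\varphi(y+a),\qquad r(y)=\varphi(y-a)/W(y).
\]
The equality of the two means reads $\int_0^\infty DW\,dy=0$.

The sign of $D(y)$ is that of $h(b-y)+h(b+y)$. This function is even and concave. It tends to $-\infty$ as $y\to\infty$, because $h$ is concave and not affine. It must be positive somewhere, because $\int_0^\infty DW\,dy=0$. So there is $y_0>0$ with $D>0$ on $[0,y_0)$ and $D<0$ on $(y_0,\infty)$. For every bounded non-decreasing $\chi$ that is not constant on $(0,\infty)$, it follows that
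\begin{equation}\label{cut}
\int_0^\infty DW\chi\,dy=\int_0^\infty DW\,\{\chi-\chi(y_0)\}\,dy<0.
\end{equation}
By log-concavity, $\varphi(y-a)/\varphi(y+a)$ is non-decreasing in $y$, and hence so is $r$. Moreover $r$ is continuous, $r(0)=1/2$, and $r(y)>1/2$ for large $y$, since $\varphi$ is eventually strictly decreasing.

\emph{Step 3: proof of i).} Among intervals of length $2a$, the interval $[-a,a]$ has the largest probability under $\varphi$. Conditioning on $L$ gives
\[
1-2u=\Pb(|Y-b|\leq a)\leq\Pb(|\Theta|\leq a).
\]
Thus $\Pb(\Theta\leq-a)\leq u\leq v$, and the $v$-quantile $z$ of $\Theta$ satisfies $z+a\geq0$. Using the symmetry of $\Theta$, and then the equality of the means of $p$ and $\bar p$,
\begin{align*}
C(u,v)-\bar C(u,v)&=\E\big[(p-\bar p)(\Theta)\,\I(\Theta\leq z)\big]=-\E\big[(p-\bar p)(\Theta)\,\I(\Theta>z)\big]\\
&=-\int_0^\infty D(y)W(y)\,r(y)\,\I(y>z+a)\,dy .
\end{align*}
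This is positive by \eqref{cut} with $\chi(y)=r(y)\,\I(y>z+a)$.

\emph{Step 4: proof of ii).} Given $\Theta$, the variables $Y$ and $Y^*$ are independent and identically distributed. Hence
\begin{align*}
C(u,u)-\bar C(u,u)&=\E\big[p(\Theta)^2-\bar p(\Theta)^2\big]=-\E\big[(p-\bar p)(\Theta)\,(1-p-\bar p)(\Theta)\big]\\
&=-\int_0^\infty D(y)M(y)\{\varphi(y-a)-\varphi(y+a)\}\,dy\\
&=-\int_0^\infty DW\,M\,(2r-1)\,dy .
\end{align*}
The function $\chi=M(2r-1)$ is a product of continuous, non-negative, non-decreasing functions on $[0,\infty)$. It vanishes at zero and is positive for large $y$. So \eqref{cut} applies again.
\end{proof}

\subsection{Proof of Proposition \ref{universal}}
\begin{proof}
Let $\mathbf V$ have distribution function $C$, and let $\epsilon$ be an independent fair sign. Put $\xi_k=\epsilon\,\Phi^{-1}((1+V_k)/2)$, which is standard normal. Give the $k$-th pair of stocks the gross returns $e^{\xi_k}$ and $e^{-\xi_k}$. The vector of log-returns $(\bxi,-\bxi)$ changes sign with $\epsilon$, so it is centrally symmetric. The stocks are therefore copula centrally symmetric. The $k$-th equally weighted portfolio has gross return $\cosh\xi_k$, which is a strictly increasing function of $V_k$. The portfolios thus have copula $C$.
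\end{proof}

\end{document}
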